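# Adaptive Rotor-Level Control for Quadrotors: Global Exact Tracking of Flyable Trajectories Without Known Uncertainty Bounds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper constructs one adaptive controller for the underactuated quadrotor with unidirectional rotors, motor dynamics and gyroscopic torque. The mass, diagonal inertia, motor constants, drag, time-varying rotor effectiveness and bounded Lipschitz disturbances are unknown, and so are their bounds. The reference is assumed to be flyable, with unknown margins on rotor speed, heading and gyroscopic torque. From every initial state with nonnegative rotor speeds, the tracking error becomes identically zero after a finite time, all signals stay bounded, and the total time spent off the reference is at most any prescribed $T>0$. For periodic data, flyability is shown to be necessary even for asymptotic tracking with bounded signals and such margins. The result is an existence theorem for noise-free state feedback, including rotor speeds, and unsaturated motor commands.

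## I. INTRODUCTION

Quadrotors often fly with payloads, worn propellers and wind that no model describes accurately. Robust integral of the sign of the error (RISE) feedback [2] rejects smooth disturbances with a continuous input. It has been given self-tuning gains [3], exponential convergence [4], saturation [5] and output feedback [6]. These results concern fully actuated systems.

For the underactuated quadrotor, geometric controllers give ultimately bounded errors under unstructured disturbances [7] and asymptotic tracking under linearly parametrized ones [8]. Hybrid feedback gives global tracking under constant force disturbances [9]. These designs use a model and take thrust and torque as inputs. The model-free design in [10] keeps the error in a funnel of positive width, assuming that roll and pitch stay below $90^\circ$ and that the thrust never vanishes. Uncertain rotors are treated in [11], locally and for fully actuated vehicles.

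The closest work is the adaptive modified RISE controller of Johnston, Arrafi, Kidambi and Tiwari [1], whose Theorem 1 asserts semi-global asymptotic tracking under gyroscopic effects and actuator uncertainty. Its gains must exceed model-dependent bounds, and its signum terms require accelerations. Its analysis treats the three force components as independent inputs and does not use the motor equation.

This paper treats the same vehicle with the four motor commands as inputs. The contributions are as follows.

1) For flyable references (Assumption 3), semi-global asymptotic tracking is strengthened to **global exact tracking after a finite time**. The total time off the reference is prescribed by the user.
2) The proof covers underactuation, motor dynamics and positivity of each rotor speed. The controller measures the state, including rotor speeds, but needs **no acceleration measurement, parameter value or uncertainty bound**.
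3) Flyability, which [1] does not assume, cannot be dropped. Under the assumptions of [1] alone, tracking with bounded signals can be impossible. For periodic data, the controller succeeds whenever any input achieves asymptotic tracking with bounded signals and the stated margins.

To my knowledge, no earlier theorem gives global exact tracking in this setting.

Several ingredients are borrowed. Commanding accelerations through actuator increments is the idea of incremental control [12], [13], and scaling a signum term by the actuator output appears in [1]. The rotor loop uses Volterra's Lyapunov function [14]. The outer loop uses homogeneous sliding modes and their robustness [15]–[18], together with flatness [19]. Switching through growing model classes goes back to [20], [21].

Section II gives the model and Section III the controller. Section IV proves the main theorem, Section V treats necessity and scope, and Section VI concludes.

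## II. MATHEMATICAL MODEL

### A. QUAD DYNAMICS

Let $P,V\in\mathbb R^3$ be the inertial position and velocity, $R=[b_1\ b_2\ b_3]\in SO(3)$ the attitude, and $\Omega$ the body angular velocity. With $\Omega^\times x=\Omega\times x$,

$$\dot P=V,\quad \dot V=fb_3+q(t,V),\quad \dot R=R\Omega^\times,\quad \dot\Omega=\tau+h(t,\Omega). \tag{1}$$

Rotor $i$ has speed $\omega_i$ and thrust $F_i=\kappa_i(t)\omega_i^2$. For a diagonal matrix $D(t)$,

$$\begin{bmatrix}f\\ \tau\end{bmatrix}=D\,\mathcal W,\qquad \mathcal W(t,\Omega,\omega)=MF+\beta(\sigma^T\omega)\,[0,\Omega_2,-\Omega_1,0]^T, \tag{2}$$

$$M=\begin{bmatrix}1&1&1&1\\0&-1&0&1\\-1&0&1&0\\1&-1&1&-1\end{bmatrix},\qquad \sigma=[1,-1,1,-1]^T. \tag{3}$$

### B. ACTUATOR DYNAMICS

The input is the motor command $\omega_c\in\mathbb R^4$, and

$$\dot\omega_i=a_i(\omega_{ci}-\omega_i). \tag{4}$$

### C. UNCERTAIN QUADROTOR MODEL

All bounds are expressed through one unknown integer $n\ge3$, called the *index*. Each assumption stays true when $n$ increases. The Euclidean or Frobenius norm is $|\cdot|$, and vector inequalities are componentwise.

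*Assumption 1:* The numbers $a_i,\kappa_i(t),D_{ii}(t)$ lie in $[1/n,n]$, and $0\le\beta\le n$. The functions $\kappa_i,D,q$ are $n$-Lipschitz, and $|q(t,0)|\le n$. For each $r>0$, on $|\Omega|\le r$ the function $h$ is bounded by $n(1+r^2)$ and Lipschitz with that constant.

In the notation of [1], the physical model there corresponds to

$$D=\operatorname{diag}\Big(\frac1m,\frac l{I_x},\frac l{I_y},\frac{K_D}{K_TI_z}\Big),\quad \kappa_i=K_T(1+\Delta_i(t)),\quad \beta=\frac{I_r}l,\quad a_i=\frac{k_\tau}{I_r},$$

$$q=-ge_3+\frac{d_1-K_dV}{m},\qquad h=I^{-1}(-\Omega^\times I\Omega-\tau_a+d_2).$$

Here $d_1,d_2$ are bounded and Lipschitz. The relative thrust errors $\Delta_i$ need not be small or slow.

## III. CONTROL MODEL

The reference is a position $P_d(t)$ and a unit vector $c(t)$. The vehicle is *on the reference* when

$$\xi:=P-P_d=0,\qquad \zeta:=c^Tb_1=0,\qquad c^Tb_2>0. \tag{5}$$

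For $c=[-\sin\psi_d,\cos\psi_d,0]^T$, the last two conditions say that $R$ has ZYX Euler angles with yaw $\psi_d$ and roll in $(-\pi/2,\pi/2)$. The controller reads $(P,V,R,\Omega,\omega)$ and the current values of $P_d,\dot P_d,\ddot P_d,c$.

*Assumption 2:* The first three derivatives of $P_d$ and $c$ are bounded by $n$.

Highest derivatives are understood almost everywhere, with the preceding derivative Lipschitz. For $\omega>0$ define

$$\chi(t,\Omega,\omega)=\frac{\beta(|\Omega_1|+|\Omega_2|)}{\min_i\kappa_i\omega_i}. \tag{6}$$

*Assumption 3 (Flyability):* Some solution of (1)–(4), marked by stars and called the *exact flight*, is on the reference for all $t\ge0$. It satisfies $|\Omega^*|,\omega_i^*,|\omega_{ci}^*|\le n$ and the margins

$$\omega_i^*\ge\frac1n,\qquad c^Tb_2^*\ge\frac1n,\qquad \chi(t,\Omega^*,\omega^*)\le\frac12-\frac1n. \tag{7}$$

The exact flight is unknown to the controller. The last margin says that $I_r\omega_i^*(|\Omega_1^*|+|\Omega_2^*|)$ stays below half the thrust moment $lF_i^*$. It is automatic when rotor inertia is neglected.

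Below, $C$ and the constants in $O(\cdot)$ depend only on $n$ unless stated otherwise. By (4), $\omega^*$ is $C$-Lipschitz. Hence $f^*\in[1/C,C]$ is $C$-Lipschitz, and three derivatives of $R^*$ are bounded by $C$. Moreover,

$$f^*b_3^*=\ddot P_d-q(t,\dot P_d),\qquad b_1^*=\frac{c\times b_3^*}{|c\times b_3^*|},\qquad b_2^*=b_3^*\times b_1^*, \tag{8}$$

where $|c\times b_3^*|=c^Tb_2^*\ge1/n$.

### A. OPEN-LOOP ERROR SYSTEM

#### 1) Rotor Loop

A *command* is a pair $(\nu,\alpha)\in\mathbb R\times\mathbb R^3$ of desired axial and angular accelerations. Its error is

$$\eta=\begin{bmatrix}b_3^T\dot V-\nu\\ \dot\Omega-\alpha\end{bmatrix}=D(\mathcal W-W),\qquad W=D^{-1}\begin{bmatrix}\nu-b_3^Tq\\ \alpha-h\end{bmatrix}. \tag{9}$$

Fix $t$ and $\Omega$. For $\omega\ge0$ and $\omega^\circ>0$, put $\tilde F=F-F^\circ$ and write $\mathcal W(\omega)-\mathcal W(\omega^\circ)=M\tilde F+\tilde G$. Then

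$$\|\tilde F\|_1\le\|M\tilde F\|_1,\qquad \|\tilde G\|_1\le\chi(\omega^\circ)\|\tilde F\|_1. \tag{10}$$

The first inequality holds because each column of $M^{-1}=M^T\operatorname{diag}(\frac14,\frac12,\frac12,\frac14)$ has unit $1$-norm. The second follows from $|\omega_i-\omega_i^\circ|\le|\tilde F_i|/(\kappa_i\omega_i^\circ)$. In particular, $\mathcal W(\omega)=\mathcal W(\omega^\circ)$ and $\chi(\omega^\circ)<1$ imply $\omega=\omega^\circ$.

#### 2) Position and Attitude Loop

Let $E=R^T\xi$ and $U=R^T\dot\xi$. For $j=1,2$, define the unmeasured tilt errors $\vartheta_j=-b_j^Tb_3^*$. Then

$$\begin{gathered}\dot E=U+E\times\Omega,\qquad \dot U=R^T\ddot\xi+U\times\Omega,\\ b_j^T\ddot\xi=f^*\vartheta_j+b_j^T\big(q(t,V)-q(t,\dot P_d)\big).\end{gathered} \tag{11}$$

### B. CLOSED-LOOP ERROR SYSTEM

Each discontinuous function is replaced by its Filippov set [22], so $\operatorname{sgn}0=[-1,1]$. Statements concern all solutions of the resulting inclusion.

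An inclusion $\dot Z\in\mathcal F(Z)$ is called *homogeneous* with weights $m_i>0$ if $\mathcal F(\Lambda_sZ)=s^{-1}\Lambda_s\mathcal F(Z)$ for all $s>0$, where $\Lambda_s=\operatorname{diag}(s^{m_i})$. Put $\rho(Z)=\max_i|Z_i|^{1/m_i}$.

Levant's differentiator with input $y$ is

$$\dot z_k=z_{k+1}-\gamma_kL^{k/r}|z_1-y|^{1-k/r}\operatorname{sgn}(z_1-y),\qquad 1\le k\le r,\quad z_{r+1}=0. \tag{12}$$

Three published results are used.

*Fact 1 ([15], [16]):* For each $r\ge2$ there are $\gamma_k>0$ such that, when $|y^{(r)}|\le L$, the errors $(z_k-y^{(k-1)})/L$ obey a homogeneous, globally uniformly finite-time stable inclusion independent of $L$. Consequently, given $B,\varepsilon>0$ and $L$ large enough, unscaled errors that start below $B$ stay below $L$ and vanish after time $\varepsilon$.

*Fact 2 ([15], [16]):* For $r\ge2$ and $K\ge1$ there are $L$ and a bounded Borel function $\Psi$ such that

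$$\dot y_k=y_{k+1}\ \ (k<r),\qquad \dot y_r\in[-K,K]+[1/K,K]\,\Psi(z), \tag{13}$$

coupled with (12) driven by $y_1$, is globally asymptotically stable and homogeneous. Both $y_k$ and $z_k$ have weight $r+1-k$.

*Fact 3 ([18]):* Let $\mathcal F$ be homogeneous, globally asymptotically stable and upper semicontinuous, with nonempty compact convex values. Then there is a continuous positive definite $\mathcal V$, smooth off the origin, with $\mathcal V(\Lambda_sZ)=s^2\mathcal V(Z)$. For some $k_0>0$, it satisfies $\nabla\mathcal V(Z)\cdot x\le-k_0\rho(Z)$ whenever $Z\ne0$ and $x\in\mathcal F(Z)$.

The controller runs a sequence of *segments*. The starting time of the current segment is $t_0$. Parameters are selected in Section IV.

#### 1) Rotor Loop

Apply (12) with $r=2$ to each component of $V$ and $\Omega$, starting with $z_1$ at the measured value and $z_2=0$. Substituting the derivative estimates in (9) gives $\hat\eta$. Set $\omega_c=\omega$ until $t_0+1/\lambda$, and afterwards

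$$\omega_{ci}=\omega_i\big(1-\lambda\,[M^T\operatorname{sgn}\hat\eta]_i\big). \tag{14}$$

Thus $\ln\omega_i$ is an integral of signum terms, and positive speeds stay positive. The next two segments use (14) to realize their commands.

#### 2) Tracking Segment

Four controllers from Fact 2 have inputs $E_1,E_2,E_3,\zeta$, orders $r=5,5,5,3$, and outputs $v_j=\Psi_j(z^j)$. The command is given by

$$\nu=b_3^T\ddot P_d+w,\qquad \dddot w=v_3,\qquad \dot\alpha=[-v_2,v_1,v_4]^T. \tag{15}$$

Initially $z^j=0$, $w=\dot w=\ddot w=0$ and $\alpha=\hat\alpha$, with $\hat\alpha$ supplied by (20). These states are frozen during a short waiting time.

#### 3) Transfer Segment

This segment has duration $\delta\le1$ and steers $(P_0,V_0,R_0,\Omega_0)$ toward a goal $(P_g,V_g,R_g,\Omega_g)$. Put $s=(t-t_0)/\delta$, and let primes denote $d/ds$.

Choose a smooth path $\bar R:[0,1]\to SO(3)$ that equals $R_0$ near $0$ and $R_g\exp([(1-s)^2e_1+(1-s)^3e_2]^\times)$ near $1$. Require that $\bar b=\bar Re_3$ visit $e_j,-e_j,e_j$ in this order, for each $j=1,2,3$. Such a path exists because $SO(3)$ is connected. Define

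$$R_\delta=\bar R\exp\big(\delta[s(1-s)^2\Omega_0-s^2(1-s)\Omega_g]^\times\big),\qquad \varpi^\times=R_\delta^TR_\delta'. \tag{16}$$

Choose a smooth scalar function $\bar\nu$ such that $\bar v(s)=\int_0^s\bar\nu\bar b$ satisfies

$$\bar v(1)=0,\qquad \int_0^1\bar v\,ds=P_g-P_0. \tag{17}$$

For $\theta\in(0,1)$, let $G_\theta=\int_{1-\theta}^1(s-1+\theta)\bar b\bar b^Tds$ and $\tilde V(s)=V-\bar v(s)/\delta$. The command is

$$\alpha=\frac{\varpi'}{\delta^2},\qquad \nu=\frac{\bar\nu}{\delta^2}+\frac\mu\delta, \tag{18}$$

where $\mu=0$ for $s\le1-\theta$, and afterwards

$$\mu(s)=(s-1+\theta)\,\bar b(s)^TG_\theta^{-1}\big(V_g-\tilde V(1-\theta)\big).$$

#### 4) Acquisition

Acquisition finds the exact flight by sampling the force in (8). Fix $\ell\in(0,1)$. An *idle segment* applies $\omega_{ci}=\omega_i-\lambda\operatorname{sgn}(\omega_i-\ell^3)$ for time $n(1+|\omega(t_0)|)/\lambda$.

Begin with an idle segment. Then do the following for $k=1,2,3$.

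- Transfer to $(P_d,\dot P_d,I_3,0)$, with the reference evaluated at the start of the transfer. Then idle, and call the final time $t_k$.
- Coast with $\omega_c=\omega$ for time $\ell$, and record

$$\hat A_k=\ddot P_d(t_k)-\frac{V(t_k+\ell^3)-V(t_k)}{\ell^3}. \tag{19}$$

- Form $\hat R_k$ from (8), using $c(t_k)$ and the third column $\hat A_k/|\hat A_k|$.

With brackets denoting divided differences and $\operatorname{sk}X=(X-X^T)/2$, set

$$\hat\Omega^\times=\operatorname{sk}\big(\hat R_3^T\hat R[t_2,t_3]\big),\qquad \hat\alpha^\times=2\operatorname{sk}\big(\hat R_3^T\hat R[t_1,t_2,t_3]\big). \tag{20}$$

Finally, transfer to $(P_d,\dot P_d,\hat R_3,\hat\Omega)$.

#### 5) Adaptation Law

Fix $T>0$ and $n_0\ge3$, and put $T_n=2^{n_0-n-2}T$. Stage $n$ begins at a time $s_n$, with $s_{n_0}=0$. It runs acquisition and then tracking, both designed for index $n$. It is replaced by stage $n+1$ at the first of these events:

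- **(R1)** The norm of $(V,\Omega,\omega)$ and the controller states is at least one plus the current segment's certified bound (Definition 2), or some $\hat R_k$ is undefined.
- **(R2)** Time $T_n$ has passed since $\inf\{t\ge s_n+T_n:\text{(5) fails at }t\}$.

Both rules are causal.

## IV. STABILITY ANALYSIS

Two definitions, five lemmas and a selection rule prepare the proof of Theorem 1. In the lemmas, Assumptions 1–3 hold with index $n$, and all selections are uniform over problems of that index.

*Definition 1:* A command is *$N$-feasible* at $(t,V,R,\Omega)$ if $\mathcal W(\omega^\circ)=W$ for some $\omega^\circ\in[1/N,N]^4$ with $\chi(\omega^\circ)\le\frac12-\frac1N$.

*Definition 2:* A *certified bound* for a segment is a number determined by $n$, the design parameters and the measurements available at its start. It bounds $(V,\Omega,\omega)$ and the controller states throughout the segment whenever the hypotheses of the corresponding lemma hold.

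*Lemma 1 (Feasibility):* There are $C_n\ge1$ and $\varrho_n>0$ with the following properties.

(a) If $C_n(1+|V|+|\Omega|^2+|\alpha|)\le\nu\le\nu_{\max}$, the command is $N$-feasible, with $N$ depending only on $n$ and $\nu_{\max}$.

(b) If $(V,R,\Omega,\nu,\alpha)$ is within $\varrho_n$ of $(\dot P_d,R^*,\Omega^*,b_3^{*T}\ddot P_d,\dot\Omega^*)$, the command is $2n$-feasible.

*Proof:* Suppose $\bar\omega>0$ satisfies $\chi(\bar\omega)\le\frac12$ and

$$\Delta:=\|W-\mathcal W(\bar\omega)\|_1\le\tfrac14\min_i\bar F_i .$$

On the ball $\|F-\bar F\|_1\le2\Delta$, the speeds $\omega_i(F)=\sqrt{F_i/\kappa_i}$ are at least $\bar\omega_i/\sqrt2$. The map $F\mapsto F+M^{-1}(W-\mathcal W(\omega(F)))$ therefore has Lipschitz constant at most $\chi(\bar\omega)/\sqrt2<\frac12$ in the $1$-norm. It moves $\bar F$ by at most $\Delta$. By contraction, $\mathcal W(\omega^\circ)=W$ has a solution with $\|F^\circ-\bar F\|_1\le2\Delta$.

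For (a), take $\bar F_i=\nu/(4D_{11})$. Then

$$\Delta\le C\big(1+|V|+|\Omega|^2+|\alpha|+|\Omega|\sqrt\nu\big)\le\frac{C\nu}{\sqrt{C_n}},\qquad \chi(\bar\omega)\le\frac{C}{\sqrt{C_n}}.$$

For large $C_n$ the preceding argument applies. It gives $\bar F_i/2\le F_i^\circ\le3\bar F_i/2$ and $\chi(\omega^\circ)\le\frac14$.

For (b), take $\bar\omega=\omega^*$. Then $\Delta$, $|\omega^\circ-\omega^*|$ and the changes in $\chi$ are $O(\varrho_n)$. The margins (7) give the claim for small $\varrho_n$. ∎

*Lemma 2 (Rotor Loop):* For every $N$ there is $B=B(n,N)$ such that, for every $\varepsilon>0$, gains $\lambda,L$ depending only on $n,N,\varepsilon$ have the following property.

Suppose $\omega(t_0)\in[1/N,N]^4$. On an interval starting at $t_0$, suppose $|V|,|\Omega|\le N$ and the command is $N$-feasible and $N$-Lipschitz in time. Then, on that interval, $|\omega|,|\eta|\le B$, each differentiator state is bounded by $B+L$, and $\eta=0$ for $t\ge t_0+\varepsilon$.

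*Proof:* Here $C$ depends on $n$ and $N$. Let $\omega^\circ(t)$ be given by Definition 1; it is unique by (10). Define

$$H=\sum_{i=1}^4\frac1{a_i}\Big(F_i-F_i^\circ-F_i^\circ\ln\frac{F_i}{F_i^\circ}\Big). \tag{21}$$

Let $H_0$ be its maximum over $\omega,\omega^\circ\in[1/N,N]^4$ and $a_i,\kappa_i\in[1/n,n]$. Each summand is nonnegative and diverges as $F_i\to0$ or $\infty$. Thus $H\le H_0$ implies $\omega\in[1/B_0,B_0]^4$ for some $B_0(n,N)$.

Work on the maximal initial subinterval $J$ on which $\omega\in[1/(2B_0),2B_0]^4$. There $\dot V$ and $\dot\Omega$ are bounded by $C$ and are $C(1+\lambda)$-Lipschitz. Given $\lambda$, Fact 1 provides $L$ such that $\hat\eta=\eta$ on $J$ from $t_0+1/\lambda$ on. Until then $\omega$ is constant, so $H\le H_0$.

For $t,t'\in J$, apply (10) at time $t$ to $\omega^\circ(t')$ and $\omega^\circ(t)$:

$$|\omega^\circ(t')-\omega^\circ(t)|\le C\|\mathcal W(t,\Omega(t),\omega^\circ(t'))-W(t)\|_1\le C|t-t'|.$$

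The last step holds because the expression inside the norm is $C$-Lipschitz in $t$ and vanishes at $t=t'$. Hence $|\dot F^\circ|\le C$.

Let $\varsigma\in\operatorname{sgn}\eta$ be the value used in (14). Since $D$ is positive diagonal and $D^{-1}\eta=M\tilde F+\tilde G$, (10) gives

$$\varsigma^TM\tilde F=\|M\tilde F+\tilde G\|_1-\varsigma^T\tilde G\ge\big(1-2\chi(\omega^\circ)\big)\|\tilde F\|_1\ge\frac2N\|\tilde F\|_1 .$$

Also $\dot F_i/F_i=\dot\kappa_i/\kappa_i-2\lambda a_i[M^T\varsigma]_i$. Therefore, almost everywhere after $t_0+1/\lambda$,

$$\dot H=\sum_i\frac1{a_i}\Big(\tilde F_i\frac{\dot F_i}{F_i}-\dot F_i^\circ\ln\frac{F_i}{F_i^\circ}\Big)\le-\Big(\frac{4\lambda}N-C\Big)\|\tilde F\|_1. \tag{22}$$

On $J$ one has $H\le C\|\tilde F\|_1^2$. For large $\lambda$, it follows that $H$ stays below $H_0$ and vanishes from $t_0+C/\lambda$ on. Thus $J$ is the whole interval, and the stated bounds hold with $B$ independent of $\lambda$. Take $\lambda$ large enough that also $C/\lambda\le\varepsilon$. ∎

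In the tracking segment, measure the distance from the exact flight by

$$d=|\xi|+|\dot\xi|+|R-R^*|+|\Omega-\Omega^*|+|\alpha-\dot\Omega^*|+|w|+|\dot w|+|\ddot w|.$$

*Lemma 3 (Tracking):* Given $T'>0$, there are controllers in (15) and a number $\varepsilon_n>0$, depending only on $n,T'$, with the following property. If $d(t_0)\le\varepsilon_n$ and $\omega(t_0)>0$, the waiting time and rotor gains can be selected from $n,T',\omega(t_0)$ so that the segment has a certified bound and $d=0$ for all $t\ge t_0+T'$.

*Proof:* In Steps 1–3 assume $\eta\equiv0$, so that $\dot\Omega=\alpha$ and $b_3^T\ddot\xi=w$. Assume also $d\le\varrho$, where $\varrho\le1/(2n)$ will depend only on $n$.

*Step 1: Coordinates.* Define

$$y^j=(E_j,U_j,f^*\vartheta_j,f^*\dot\vartheta_j,f^*\ddot\vartheta_j)\quad(j=1,2),$$

$$y^3=(E_3,U_3,w,\dot w,\ddot w),\qquad y^4=(\zeta,\dot\zeta,\ddot\zeta).$$

The vector $\Theta=(\vartheta_1,\vartheta_2,\zeta)$ is linear in $R$. Write its derivative in the direction $Rx^\times$ as $\Phi(t,R)x$. Then

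$$\Phi(t,R^*)x=\big(x_2,\,-x_1,\,(c^Tb_2^*)x_3-(c^Tb_3^*)x_2\big).$$

By (7), for small $\varrho$ one has $|\Phi(t,R)^{-1}|\le C$ and $|R-R^*|\le C|\Theta|$. Furthermore,

$$\dot\Theta=\Phi\Omega+Q_1(t,R),\qquad \ddot\Theta=\Phi\alpha+Q_2(t,R,\Omega),$$

where $\Phi,Q_1,Q_2$ are polynomial in $R,\Omega$ with bounded time-dependent coefficients. Both right-hand sides vanish on the exact flight. Subtracting those identities bounds first $\Omega-\Omega^*$ and then $\alpha-\dot\Omega^*$. Thus

$$d/C\le|y|\le Cd. \tag{23}$$

*Step 2: Dynamics.* If $u(t)$ and three of its derivatives are bounded by $C$, then $x=R^Tu$ satisfies $\dddot x=x\times\dot\alpha+O(1)$. Taking $u=b_3^*$ and $u=c$ gives

$$\begin{aligned}\dddot\vartheta_1&=(b_3^Tb_3^*)v_1+\vartheta_2v_4+O(1),\\ \dddot\vartheta_2&=(b_3^Tb_3^*)v_2-\vartheta_1v_4+O(1),\\ \dddot\zeta&=(c^Tb_2)v_4-(c^Tb_3)v_1+O(1).\end{aligned}$$

The $O(1)$ terms do not involve $v$. Together with (11), this shows that each channel, of order $r$, has the form

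$$\dot y_k^j=y_{k+1}^j+p_k^j\ \ (k<r),\qquad \dot y_r^j=g_jv_j+\varphi_j. \tag{24}$$

For $j\le3$, $|p_1^j|\le C|E|$ and $|p_2^j|\le C|U|$. For $j\le2$ and $k=3,4$, $p_k^j=(\dot f^*/f^*)y_k^j$. All other $p_k^j$ vanish. For some $K_0(n)\ge1$,

$$g_j\in[1/K_0,K_0],\quad |\varphi_1|,|\varphi_2|\le K_0(1+d|v_4|),\quad \varphi_3=0,\quad |\varphi_4|\le K_0+|v_1|.$$

Design channels 1–3 by Fact 2 with $K=2K_0$. Then design channel 4 with $K=K_0+\sup|\Psi_1|$. Finally reduce $\varrho$ so that $\varrho\sup|\Psi_4|\le1$ and Lemma 1(b) applies whenever $d\le\varrho$.

*Step 3: Convergence.* The state $Z=(y,z)$ satisfies $\dot Z\in\mathcal F(Z)+p$, where $\mathcal F$ is the product of the four inclusions of Fact 2. Step 2 gives $|p_i|\le C\rho^{m_i}$. The function $\mathcal V$ of Fact 3 is comparable to $\rho^2$, and homogeneity gives $|\partial_i\mathcal V|\le C\rho^{2-m_i}$. Hence, for $Z\ne0$,

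$$\dot{\mathcal V}\le-k_0\rho+C\rho^2. \tag{25}$$

So there are $\mathcal V_0,k_1>0$ with $\frac d{dt}\sqrt{\mathcal V}\le-k_1$ on $0<\mathcal V\le\mathcal V_0$. Reduce $\mathcal V_0$ until $\sqrt{\mathcal V_0}\le k_1T'/2$ and, by (23), $\mathcal V\le\mathcal V_0$ forces $d\le\varrho/2$. Choose $\varepsilon_n<\varrho/2$ so that $d\le2\varepsilon_n$ and $z=0$ imply $\mathcal V<\mathcal V_0$.

*Step 4: The actual loop.* While $d\le\varrho$, the command is $2n$-feasible and $C$-Lipschitz. Lemma 2 therefore applies with $N$ determined by $n$ and $\omega(t_0)$. During a waiting time $\varepsilon'$, the distance $d$ grows by at most $C(1+B)\varepsilon'$. Take $\varepsilon'\le T'/2$ so that this is at most $\varepsilon_n$, and take the gains of Lemma 2 for $\varepsilon'$.

After the wait, $\eta=0$ and Step 3 applies as long as $d\le\varrho$. It yields $d\le\varrho/2$, so this condition is never lost. Thus $Z=0$ and $d=0$ from $t_0+T'$ on. The bounds obtained along the way are certified. ∎

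*Lemma 4 (Transfer):* For any initial state with $\omega>0$, any goal and any tolerance $\varepsilon>0$, the parameters can be selected from these data and $n$ so that the transfer lasts at most $\varepsilon$, has a certified bound, and ends within $\varepsilon$ of the goal.

*Proof: Step 1: The plan exists.* The components of $R_g^T\bar b$ vanish at $s=1$ to the exact orders $3,2,0$. They are therefore linearly independent on every $[1-\theta,1]$, and $G_\theta$ is invertible.

The vectors $\int_0^1u(s)\,(\bar b,(1-s)\bar b)\,ds$, with $u\ge0$ smooth, form a convex cone in $\mathbb R^6$. If this cone were proper, some nonzero pair $(x_0,x_1)$ would satisfy $(x_0+(1-s)x_1)^T\bar b(s)\ge0$ for all $s$. The $j$th component of $x_0+(1-s)x_1$ would be nonnegative, nonpositive and nonnegative at the three visits to $e_j,-e_j,e_j$. An affine function with these signs is identically zero, a contradiction.

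The cone is thus all of $\mathbb R^6$. Since (17) prescribes these six integrals, it has solutions above any given constant. Let $\bar K$ bound $|\varpi|$ and $|\varpi'|$ for all $\delta\le1$, and fix a solution with

$$\bar\nu\ge1+C_n(2+\bar K+\bar K^2). \tag{26}$$

*Step 2: The ideal motion.* Now $C$ may depend on the data of the lemma and on $\bar R,\bar\nu$, but not on $\theta,\delta$. With $\Pi=I_3-b_3b_3^T$, the vehicle obeys

$$\dot V=(\nu+\eta_1)b_3+\Pi q,\qquad \dot\Omega=\alpha+[\eta_2,\eta_3,\eta_4]^T. \tag{27}$$

Consider the ideal motion obtained by setting $\eta=0$. Then $R=R_\delta$ and $\Omega=\varpi/\delta$, which end at $R_g$ and $\Omega_g$. Also

$$\tilde V'=\mu\bar b+\Gamma,\qquad \Gamma=(\bar\nu/\delta+\mu)(b_3-\bar b)+\delta\,\Pi q,\qquad \tilde V(0)=V_0 .$$

Since $|b_3-\bar b|\le C\delta$ and $|q|\le n(1+|V|)$,

$$|\Gamma|\le C(1+\delta|\mu|+\delta|\tilde V|).$$

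Gronwall's inequality gives $|\tilde V|\le C$ on $[0,1-\theta]$. A second application gives $|\mu|,|\tilde V|\le C_\theta$ on $[0,1]$, with $C_\theta$ independent of $\delta$. For $\delta\le1/C_\theta$ it follows that $|\Gamma|\le C$.

By construction, $\int_{1-\theta}^1\mu\bar b\,ds=V_g-\tilde V(1-\theta)$. With (17), this yields

$$|V(t_0+\delta)-V_g|=\Big|\int_{1-\theta}^1\Gamma\,ds\Big|\le C\theta,\qquad |P(t_0+\delta)-P_g|\le\delta C_\theta .$$

Choose $\theta$ and then $\delta\le\varepsilon$ so that the total error is below $\varepsilon/2$. For small $\delta$, (26) also gives

$$\delta^2\nu\ge C_n(2+\bar K+\bar K^2),\qquad \delta^2(1+|V|+|\Omega|^2+|\alpha|)\le1+\bar K+\bar K^2.$$

So Lemma 1(a) applies along the ideal motion, with a uniform strict margin.

*Step 3: The actual motion.* Fix $\theta$ and $\delta$. The function $\mu$ is Lipschitz in $s$ and affine in the sample $\tilde V(1-\theta)$. Hence there are $\varrho\in(0,\varepsilon/2)$ and $N$, common to all vehicles of index $n$, such that Lemma 2 applies while the actual motion stays within $\varrho$ of the ideal one.

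Use that lemma with time $\varepsilon'$. Then $\int|\eta|\,dt\le B\varepsilon'$. Gronwall's inequality in (27), applied before and after the sample, bounds the distance between the two motions by $C'B\varepsilon'$, with $C'$ independent of $\varepsilon'$. Choose $C'B\varepsilon'<\varrho$. The distance then never reaches $\varrho$, and all claims follow. ∎

*Lemma 5 (Acquisition):* Given $\varepsilon>0$, there is $\ell=\ell(n,\varepsilon)$ with the following property. From any state with $\omega\ge0$, the segment parameters can be selected causally so that acquisition lasts at most $\varepsilon$, each segment has a certified bound, and tracking starts with $d\le\varepsilon$ and $\omega>0$.

*Proof:* In an idle segment each $\omega_i$ moves monotonically to $\ell^3$, and it arrives because $a_i\ge1/n$. Near the starting state, the right-hand side of (1) is therefore bounded independently of $\lambda$. Take $\lambda$ so large that the duration and the change in $(P,V,R,\Omega)$ are at most $\ell^3$.

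Use Lemma 4 with tolerance $\ell^3$ in the first three transfers and $\ell$ in the last. Each coast starts with $|\Omega|\le2\ell^3$ and $|V|\le C$. For small $\ell$ it keeps $|\Omega|\le1$ and $|V|\le C$. The total duration is at most $11\ell$.

On $[t_k,t_k+\ell^3]$ one has $V=\dot P_d(t_k)+O(\ell^3)$ and $f=O(\ell^6)$. By (8) and (19),

$$\hat A_k=f^*(t_k)b_3^*(t_k)+O(\ell^3).$$

Since $f^*\ge1/C$ and $|c\times b_3^*|\ge1/n$, the matrix $\hat R_k$ is defined for small $\ell$ and equals $R^*(t_k)+O(\ell^3)$.

The gaps $t_{k+1}-t_k$ lie in $[\ell,3\ell]$, and $\ddot R^*$ is $C$-Lipschitz. Thus

$$\hat R[t_2,t_3]=\dot R^*(t_3)+O(\ell),\qquad 2\hat R[t_1,t_2,t_3]=\ddot R^*(t_3)+O(\ell).$$

Now $R^{*T}\ddot R^*=(\dot\Omega^*)^\times+((\Omega^*)^\times)^2$, and the last term is symmetric. So (20) estimates $\Omega^*(t_3)$ and $\dot\Omega^*(t_3)$ with error $O(\ell)$. The last transfer ends by $t_3+2\ell$, which gives $d=O(\ell)$. These constants depend only on $n$, so a small $\ell(n,\varepsilon)$ suffices. ∎

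*Condition 1 (Gain Selection):* Stage $n$ uses the selections of Lemma 3 with $T'=T_n/2$, and those of Lemma 5 with $\varepsilon=\min\{\varepsilon_n,T_n/2\}$.

These selections and their certified bounds depend only on $n$, $T_n$, the reference and the measurements. They are made in the same way whether or not the true problem has index $n$. Condition 1 therefore requires no knowledge of the vehicle.

**Theorem 1:** *Fix $T>0$ and $n_0\ge3$, and use the controller of Section III with Condition 1. Suppose Assumptions 1–3 hold with some unknown index $n^*$. From every initial state with $\omega(0)\ge0$, solutions exist. Every maximal solution is defined on $[0,\infty)$ and has the following properties.*

1. *There is $t_f<\infty$ such that $(P,V,R,\Omega,\omega)=(P_d,\dot P_d,R^*,\Omega^*,\omega^*)$ for all $t\ge t_f$.*
2. *The set of times at which (5) fails has Lebesgue measure at most $T$.*
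3. *The signals $\xi,V,\Omega,\omega,\omega_c$, the controller states and the gains are bounded. Thrusts and torques are Lipschitz, and $\omega(t)>0$ for $t>0$.*
4. *The stage changes at most $\max\{n^*-n_0,0\}$ times. If $n_0\ge n^*$, one can take $t_f\le T$.*

*Proof:* Between switching and sampling instants, the closed loop is a locally bounded, upper semicontinuous inclusion with compact convex values. Solutions exist and continue while they remain bounded [22]. Rule (R1) excludes escape within a stage.

If a stage $n\ge n^*$ is reached, the assumptions hold with index $n$. By Lemmas 5 and 3, all certified bounds hold and the vehicle is on the reference from $s_n+T_n$ on. Neither rule is triggered. Hence there is a last stage $\bar n\le\max\{n_0,n^*\}$, and it lasts forever.

There are finitely many segments, each with constant gains. The monitored signals are bounded on each by (R1), so $\omega_c$ and $\dot\omega$ are bounded too. The first idle segment makes $\omega$ positive, and every segment preserves positivity.

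Rule (R2) is never triggered in the last stage, even if $\bar n<n^*$. Thus (5) holds for all $t\ge t_f:=s_{\bar n}+T_{\bar n}$, and $\xi$ is bounded. For these times $fb_3=f^*b_3^*$ with $f>0$, so $b_3=b_3^*$. The heading conditions in (5) then give $R=R^*$, and therefore $\Omega=\Omega^*$. By (1) and (2), $\mathcal W(\omega)=\mathcal W(\omega^*)$, and (10) gives $\omega=\omega^*$. This proves properties 1, 3 and 4.

In stage $n$, condition (5) can fail only during the first $T_n$ time units and during the delay in (R2). The total time is at most $\sum_{n\ge n_0}2T_n=T$, which proves property 2. ∎

## V. NECESSITY AND SCOPE

Call a solution *bounded* if $V,\Omega,\omega,\omega_c$ are bounded on $[0,\infty)$. Its input may be chosen with full knowledge of the vehicle and of future disturbances.

*Proposition 1:* Let Assumptions 1 and 2 hold, and let $\dot P_d,c,\kappa_i,D,q,h$ have a common period in $t$. If some bounded solution has $\xi\to0$, then some bounded solution has $\xi\equiv0$. If the first solution also has $\zeta\to0$ and eventually satisfies the margins (7), then Assumption 3 holds for some index.

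*Proof:* Translate $(\xi,V,R,\Omega,\omega)$ by increasing multiples of the period. The translates solve the same equations, with $\dot\xi=V-\dot P_d$, and are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. The limit satisfies (1) and (2) in integral form, with $\xi\equiv0$. Its rotor speeds are Lipschitz, so (4) holds with the bounded input $\omega_{ci}=\omega_i+\dot\omega_i/a_i$. The heading condition and the inequalities (7) pass to the limit. ∎

For periodic data, Theorem 1 therefore applies whenever bounded asymptotic tracking with these margins is possible at all. The constant $\frac12$ in (7) is not claimed to be sharp.

*Example 1:* In the model of [1], take no parameter errors, $P_d=0$, $\psi_d=0$, $d_2=0$ and $d_1=|\sin t|^{5/2}e_1$. Assumptions 1–3 of [1] hold, and even $\ddot d_1$ is bounded. Yet no bounded solution has $\xi\to0$.

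Otherwise, Proposition 1 would give a bounded solution with $fb_3=ge_3-d_1/m$. Along a bounded solution $\ddot b_3$ is Lipschitz. Hence

$$\frac{e_1^Tb_3}{e_3^Tb_3}=-\frac{|\sin t|^{5/2}}{mg}$$

would have a locally Lipschitz second derivative, which it does not.

*Remark 1:* The motor commands are bounded along each solution, but they may be large, discontinuous and negative (active braking). No fixed amplitude limit permits a global theorem for this class. Indeed, Assumption 1 allows $h=|\Omega|\Omega$, while limited commands give $|\tau|=O(1+|\Omega|)$, so large initial rates escape in finite time.

*Remark 2:* The lemmas establish that suitable gains exist, without giving numerical values, and no simulations are reported. Acquisition can be violent even when the initial error is small, so Lyapunov stability of the complete switching scheme is not claimed. Rule (R2) requires noise-free measurements.

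## VI. CONCLUSION

With noise-free state feedback and unsaturated motor commands, one controller tracks every reference that is flyable with the margins (7), exactly after a finite time and from any initial state with nonnegative rotor speeds. It needs no parameter values or uncertainty bounds, and it spends at most a prescribed total time off the reference. Explicit gains, gentler acquisition and robustness to measurement noise remain open.
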